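# OPTIMAL PROXIMAL GRADIENT EXTRAPOLATION WHEN THE NONCONVEXITY MODULUS DEPENDS ON THE SLOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing $F=f+p$, where $\nabla f$ is $L$-Lipschitz, $p$ is convex and the initial gap is at most $\Delta$. Standard complexity bounds depend on the largest nonconvexity modulus over the whole domain. We study when the modulus at nearly stationary points can take its place. Let $\omega(s)\le L$ bound the modulus of $F$ at subgradients of norm at most $s$, where $\omega$ is nondecreasing and $\omega(s)/s^\alpha$ is nonincreasing for some $\alpha\in[1,2)$. We give a proximal gradient method, with momentum on every dyadic time scale, that finds an $\epsilon$-stationary point in $O(1+\sqrt{L\Delta}/\epsilon+\sqrt{L\omega(\epsilon)}\,\Delta/\epsilon^2)$ iterations. The constant depends only on $\alpha$, and the method does not know $\omega$. For $\epsilon^2\le L\Delta$, we prove a matching lower bound for deterministic first-order methods in high dimension. Thus a modulus proportional to $s^a$, $0\le a<2$, gives exactly the exponent $2-a/2$. Under an error bound, with finitely many stationary values and a modulus that vanishes at slope zero, the method eventually converges at the accelerated linear rate.

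2020 *Mathematics Subject Classification.* 90C26, 90C60, 65Y20.

*Key words and phrases.* Nonconvex composite optimization, extrapolation, nonconvexity modulus, optimal complexity, linear convergence.

## 1. Introduction.

The subject of this paper is the problem

$$\min_{x\in\mathcal X}F(x):=f(x)+p(x),\tag{1}$$

in which $\mathcal X\subset\mathbb R^n$ is closed and convex, $f$ is possibly nonconvex with an $L$-Lipschitz gradient, and $p$ is proper, closed and convex. A point is *$\epsilon$-stationary* if $F$ has a subgradient of norm at most $\epsilon$ there. We count the iterations needed to find one, starting from a point whose value exceeds $\inf F$ by at most $\Delta$.

The proximal gradient method needs $O(L\Delta/\epsilon^2)$ iterations. Extrapolation accelerates it on convex problems [2], and Ghadimi and Lan [7] analyzed one scheme for both convex and nonconvex problems. In the nonconvex case the admissible extrapolation is usually tied to the nonconvexity modulus, the least $\mu\ge0$ for which $f+\frac\mu2\|\cdot\|^2$ is convex [17]. Zhang and Zhang [20] estimate $\mu$ by a line search. They point out that a problem may have hidden convex structure, and that the full convex extrapolation may remain usable when $f$ is nonconvex. Their nonconvex guarantee, however, has the same order as that of the proximal gradient method.

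The best bounds in terms of $\mu$ have the form

$$O\big(\sqrt{L\Delta}/\epsilon+\sqrt{L\mu}\,\Delta/\epsilon^2\big).\tag{2}$$

See [4, 15] for versions with logarithmic factors, [10] for a parameter-free method without them, and [5, 22] for lower bounds. The exponent is $2$ for every $\mu>0$. A Lipschitz Hessian lowers it to the optimal value $7/4$ for unconstrained problems [11, 21], but does not lower it in general under constraints [23]. Other accelerated guarantees assume that the gradient is aligned with the direction to a minimizer [8, 9].

Motivated by the observation in [20], we ask where nonconvexity has to be paid for. The number $\mu$ is a supremum over all points, including steep ones far from stationarity. Call $\|v\|$ the *slope* of a subgradient $v\in\partial F(x)$, and suppose instead that

$$F(y)\ge F(x)+\langle v,y-x\rangle-\frac{\omega(\|v\|)}2\|y-x\|^2\qquad\text{for all }x,\ y\text{ and }v\in\partial F(x).\tag{3}$$

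Let $\omega\le L$ be nondecreasing, with $\omega(s)/s^\alpha$ nonincreasing for some $\alpha\in[1,2)$. We prove that, for $\epsilon^2\le L\Delta$, the dimension-free deterministic complexity of this class is

$$\Theta\big(\sqrt{L\Delta}/\epsilon+\sqrt{L\,\omega(\epsilon)}\,\Delta/\epsilon^2\big),\tag{4}$$

with constants depending only on $\alpha$. Only the modulus at the target slope appears, although the modulus elsewhere may be as large as $L$. The choices $\omega(s)=\min\{L,\kappa s^a\}$, $0\le a<2$, produce every exponent in $(1,2]$, while (2) gives $2$ for all of them.

The upper bound is a special case of Theorem 3.7, which applies to every instance of (1) that is bounded below. Another special case is a bound $O(\epsilon^{-3/2})$ for unconstrained $C^2$ functions with a Lipschitz gradient and $\nabla^2f\succeq-\kappa\|\nabla f\|I$. No Lipschitz Hessian is needed.

Slope-dependent moduli occur in Poliquin's primal-lower-nice functions [16], and $(L_0,L_1)$-smoothness [19] is an analogous condition on the norm of the Hessian. To our knowledge, the complexity (4) has not been determined before. Our method combines aggregated momentum [12], proximal steps with a relative error [14], and accumulative regularization [1, 10]. The new ingredients are the power-law weights on the momenta and the induction over time scales that they make possible.

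Section 2 describes the method. Section 3 proves the upper bound, and Section 4 derives rates under error bounds. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Algorithm description.

The following assumption is in force throughout.

**Assumption 2.1.** The function $f$ is differentiable on an open set containing $\mathcal X$, its gradient is $L$-Lipschitz on $\mathcal X$, and $F$ is bounded below on $\mathcal X$.

Let $h$ be the sum of $p$ and the indicator function of $\mathcal X$. We set $F=+\infty$ outside $\operatorname{dom}h$ and write $\partial F=\nabla f+\partial h$. The closed ball of radius $r$ about $x$ is $\mathbb B(x,r)$.

**Definition 2.2.** For $R\in(0,\infty]$ and $s\ge0$, let $\mu_R(s)$ be the least $\mu\ge0$ such that

$$F(y)\ge F(x)+\langle v,y-x\rangle-\frac\mu2\|y-x\|^2\tag{5}$$

whenever $v\in\partial F(x)$, $\|v\|\le s$ and $\|y-x\|\le R$. Fix $\alpha\in[1,2)$. The *effective modulus* at accuracy $\epsilon$ is

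$$\mu^*(\epsilon)=\inf_{0<R\le\infty}\Big\{\frac\epsilon R+\sup_{s\ge\epsilon}\Big(\frac\epsilon s\Big)^\alpha\mu_R(s)\Big\}.\tag{6}$$

Inequality (5) always holds with the nonconvexity modulus of $f$, which is at most $L$. So $\mu^*(\epsilon)$ never exceeds that modulus. Under the hypotheses of (4), $\mu^*(\epsilon)\le\omega(\epsilon)$. Here are two further ways to bound it.

**Proposition 2.3.** *Let $\kappa>0$ and $\mu_0\ge0$.*

*(a) Suppose $\mathcal X=\mathbb R^n$, $p=0$, $f\in C^2$, and $\nabla^2f(y)\succeq-(\mu_0+\kappa\|\nabla f(y)\|)I$ for all $y$. Then $\mu^*(\epsilon)\le2\mu_0+4\kappa\epsilon$.*

*(b) Suppose any $x,y\in\operatorname{dom}F$ are joined by a differentiable curve $\varphi:[0,1]\to\mathcal X$ such that $F\circ\varphi$ is convex and $\|\varphi'(0)-(y-x)\|\le\frac\kappa2\|y-x\|^2$. Then $\mu^*(\epsilon)\le\kappa\epsilon$.*

*Proof.* (a) Fix $x$, and put $v=\nabla f(x)$ and $R=1/(2\kappa)$. Let $\Lambda_0>2(\mu_0+\kappa\|v\|)$. For $\Lambda\ge\Lambda_0$, consider the equation
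$$\nabla f(y)-v+\Lambda(y-x)=0,\qquad y\in\mathbb B(x,R).$$
At a solution, $\|\nabla f(y)\|\le\|v\|+\Lambda R$, and therefore $\nabla^2f(y)+\Lambda I\succ0$.

Let $S$ be the set of $\Lambda\ge\Lambda_0$ that admit a solution $y\ne x$. It is bounded above by $L$. It is closed, because the implicit function theorem makes the solution $y=x$ locally unique. The same theorem continues any solution $y\neq x$ to larger $\Lambda$, with $dy/d\Lambda=-(\nabla^2f(y)+\Lambda I)^{-1}(y-x)$. Along this branch $\|y-x\|$ decreases. Hence $S$ has no largest element, and so it is empty.

A minimizer of $f(y)-\langle v,y\rangle+\frac{\Lambda_0}2\|y-x\|^2$ over $\mathbb B(x,R)$ solves the equation for some $\Lambda\ge\Lambda_0$, so it equals $x$. Thus $\mu_R(s)\le2(\mu_0+\kappa s)$, and the claim follows from (6).

(b) For $v\in\partial F(x)$, convexity along $\varphi$ and (5) with $\mu=L$ give
$$t(F(y)-F(x))\ge F(\varphi(t))-F(x)\ge\langle v,\varphi(t)-x\rangle-O(t^2).$$
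Hence $F(y)-F(x)\ge\langle v,\varphi'(0)\rangle$, which gives $\mu_\infty(s)\le\kappa s$. □

Part (a) covers functions that are convex along the geodesics of an affine connection whose Christoffel map is uniformly bounded. Part (b) covers hidden convex problems [6] when the change of variables is Lipschitz and its inverse has a Lipschitz Jacobian.

The multiscale extrapolation scheme is Alg. 1. Our method, Alg. 2, calls it repeatedly. Throughout, $\eta=4L$ and $\gamma=(2-\alpha)/8$. The constants $\Gamma$ and $M$ depend only on $\alpha$ and are fixed in Theorem 3.5.

> **Initialization:** Given $\Phi=F+Q$, where $Q$ is a convex quadratic whose Hessian is a multiple of $I$, a point $x_0\in\operatorname{dom}F$, $T=2^J$ and $E>0$. For $0\le j\le J$, set $k_j=2^j$, $w_j=k_j^\gamma/\sum_{i=0}^Jk_i^\gamma$ and $m_0^j=0$.
>
> **For** $t=0,1,\dots,3T-1$
>
> 1. Set $q_t=\sum_jw_j(1-1/k_j)m_t^j$ and $y_t=x_t+q_t$. Let $\hat y_t$ be the projection of $y_t$ onto $\mathcal X$.
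> 2. $x_{t+1}=\arg\min_x\{\langle\nabla f(\hat y_t),x\rangle+\frac\eta2\|x-y_t\|^2+h(x)+Q(x)\}$.
> 3. $v_{t+1}=\eta(y_t-x_{t+1})+\nabla f(x_{t+1})-\nabla f(\hat y_t)$.
> 4. $m_{t+1}^j=(1-1/k_j)m_t^j-v_{t+1}/\eta$ for every $j$.
> 5. If $\Phi(x_{t+1})<\Phi(x_0)-E$, the call *succeeds* and returns $x_{t+1}$.
>
> **end.** If the loop is completed, the call *fails*.

ALG. 1. Multiscale extrapolation.

> **Initialization:** Given $z\in\operatorname{dom}F$ and $\epsilon>0$. Set $T=1$ and $\sigma_0=\epsilon/(16\Gamma(M+2))$.
>
> **Repeat** the following round.
>
> 1. Set $x=z$, $\Phi_0=F$ and $J=\log_2T$. For $0\le i\le J$, set $T_i=2^{-i}T$, $\sigma_i=2^{-i}\sigma_0$, $E_i=T_i^2\sigma_i^2/\eta$ and $\rho_i=E_i/\sigma_i$.
> 2. For each stage $i=0,\dots,J$, call Alg. 1 with $(\Phi_i,x,T_i,E_i)$ until a call fails. After each success, replace $x$ by the returned point and test the following.
>    - If $F(x)<F(z)-E_0$, *accept*: set $z=x$, double $T$, and start a new round.
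>    - Otherwise, if the stage has had more than $16\Gamma$ successes, *reject*: halve $T$ and start a new round.
>
>    When a call fails, set $z_i=x$ and $\Phi_{i+1}=\Phi_i+2\Gamma E_i\|\cdot-z_i\|^2/\rho_i^2$.
> 3. Take $x_1,v_1$ from the last call. If $\|v_1-\nabla(\Phi_J-F)(x_1)\|\le\epsilon$, output $x_1$ and stop. Otherwise reject.

ALG. 2. The adaptive method.

Three comments explain these choices.

First, $v_{t+1}\in\partial\Phi(x_{t+1})$ by the optimality condition in step 2 of Alg. 1. An iteration uses two gradients at points of $\mathcal X$, one projection, one proximal step for $h$ and one value of $F$. It stores $O(1+\log T)$ vectors.

Second, the main difficulty is that the extrapolated points may be steep. In a call that aims at slope $\sigma$, the energy estimate bounds the root mean square of the slopes only by $O(\sqrt T\sigma)$. The linear models at such points can be far from valid lower bounds. The momentum $m^j$ forces averages of $k_j$ consecutive subgradients to be small. We will show that an averaged model is valid on a larger ball than the models from which it is made. Repeating this over the scales reaches slope $\sigma$.

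Third, Alg. 2 uses no information about $\mu_R$. The length $T$ acts as an estimate of $\sqrt{L/\mu^*(\epsilon)}$. In contrast with the monotone estimate of [20], it can move in both directions.

## 3. Global convergence.

We begin with a single call of Alg. 1. Put $\sigma=\sqrt{\eta E}/T$ and $\rho=E/\sigma$. The next assumption involves constants $c\le1/1728$ and $M\ge37$.

**Assumption 3.1.** There is a closed ball $\mathcal K\supset\mathbb B(x_0,M\rho)$ such that

$$\Phi(u)\ge\Phi(x)+\langle v,u-x\rangle-\frac{\chi(\|v\|)}2\|u-x\|^2,\qquad\chi(s)=\frac{c\eta}{T^2}\Big(1+\Big(\frac s\sigma\Big)^\alpha\Big),\tag{7}$$

for all $x\in\mathbb B(x_0,M\rho)$, $v\in\partial\Phi(x)$ and $u\in\mathcal K$.

Replacing $\Phi$ by $E^{-1}\Phi(\sqrt{E/\eta}\,\cdot)$ only rescales the iterates. In the next three lemmas we therefore take $\eta=E=1$. Then $L=1/4$, $\rho=T$ and $\chi(s)=cT^{-2}(1+(Ts)^\alpha)$.

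Write $\delta_t=x_t-x_{t-1}$ and $\lambda_j=k_j/T$. The letter $C$ denotes constants that depend only on $\alpha$, and not on $c$ or $M$. Note that $1/w_j\le C\lambda_j^{-\gamma}$.

**Lemma 3.2.** *If the call fails, then $\|v_1\|\le7$ and $\Phi(x_1)\le\Phi(x_0)$. If Assumption 3.1 also holds, then for $1\le t\le3T$,*

$$\begin{gathered}|\Phi(x_t)-\Phi(x_0)|\le1,\qquad\|\delta_t\|\le12,\qquad\sum_jw_j\|m_t^j\|^2\le4,\\ \sum_{t=1}^{3T}\|v_t\|^2\le15,\qquad\sum_{t=0}^{3T}\sum_j\frac{w_j}{k_j}\|m_t^j\|^2\le7.\end{gathered}\tag{8}$$

*Proof.* Let $e_{t+1}=\nabla f(x_{t+1})-\nabla f(\hat y_t)$. Since $x_{t+1}\in\mathcal X$,
$$\|e_{t+1}\|\le\tfrac14\|x_{t+1}-y_t\|=\tfrac14\|v_{t+1}-e_{t+1}\|.$$
Consequently,

$$\|e_{t+1}\|\le\tfrac13\|v_{t+1}\|,\qquad\delta_{t+1}=q_t-v_{t+1}+e_{t+1}=\sum_jw_jm_{t+1}^j+e_{t+1}.\tag{9}$$

If the subgradient inequality from $x_{t+1}$ to $x_t$ holds with modulus $\mu$, then (9) gives

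$$\Phi(x_{t+1})\le\Phi(x_t)+\langle v_{t+1},q_t\rangle-\tfrac23\|v_{t+1}\|^2+\tfrac\mu2\|\delta_{t+1}\|^2.\tag{10}$$

We may always take $\mu=1/4$. Since $q_0=0$, this shows that $\Phi(x_1)\le\Phi(x_0)$.

Define $\mathcal E_t=\Phi(x_t)+\frac12\sum_jw_j\|m_t^j\|^2$, and suppose that $\mathcal E_t\le\Phi(x_0)+1$, as is true for $t=0$. Because the call fails, every iterate has value at least $\Phi(x_0)-1$. Hence $\sum_jw_j\|m_t^j\|^2\le4$ and $\|q_t\|\le2$. With $s=\|v_{t+1}\|$ and $\mu=1/4$, inequality (10) yields
$$-2\le2s-\tfrac23s^2+\tfrac18\big(2+\tfrac43s\big)^2.$$
So $s\le7$ and $\|\delta_{t+1}\|\le12$. The case $t=0$ completes the first assertion.

Now let Assumption 3.1 hold, and argue by induction on $t$. The iterates up to $x_{t+1}$ lie in $\mathbb B(x_0,36T)$, so (10) holds with $\mu=\chi(s)\le2c(T^{-2}+s^2)$. Step 4 gives
$$\tfrac12\sum_jw_j\|m_{t+1}^j\|^2\le\tfrac12\sum_jw_j(1-1/k_j)\|m_t^j\|^2-\langle v_{t+1},q_t\rangle+\tfrac12s^2.$$
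Adding this to (10) and using $144c\le1/12$, we obtain
$$\mathcal E_{t+1}\le\mathcal E_t-\frac12\sum_j\frac{w_j}{k_j}\|m_t^j\|^2-\frac1{12}\|v_{t+1}\|^2+\frac1{12T^2}.$$
The last terms add up to at most $1/4$, which closes the induction. Summing over $t$ and using $\mathcal E_{3T}\ge\Phi(x_0)-1$ gives (8). □

The error of the linear model at time $t$ is
$$B_t(u)=\Phi(u)-\Phi(x_t)-\langle v_t,u-x_t\rangle.$$
The next lemma shows that a time average of these models has a small gradient and is nearly tight along the trajectory.

**Lemma 3.3.** *Suppose the call fails and Assumption 3.1 holds. Let $k=k_j$ and $I_j=\{1,\dots,3T-2k+2\}$. Let $\pi$ be the convolution of the uniform distribution on $\{0,\dots,k-1\}$ with any probability distribution on that set. For $t\in I_j$, put*
$$g_t=\sum_\ell\pi_\ell v_{t+\ell},\qquad G_t=\sum_\ell\pi_\ell B_{t+\ell}(x_t).$$
*Then*

$$\|kg_t\|^2\le C\lambda_j^{-\gamma},\quad G_t\le C\lambda_j^{-\gamma},\quad\sum_{t\in I_j}\|kg_t\|^2\le Ck\lambda_j^{-\gamma},\quad\sum_{t\in I_j}G_t\le Ck\lambda_j^{-\gamma}.\tag{11}$$

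*Proof.* For every scale $i$, step 4 gives

$$S_{t,\ell}:=\sum_{\nu=1}^\ell v_{t+\nu}=m_t^i-m_{t+\ell}^i-\frac1{k_i}\sum_{\nu=0}^{\ell-1}m_{t+\nu}^i.\tag{12}$$

Take $i=j$ and $\ell\le2k$. By (8) and the triangle inequality,

$$\|S_{t,\ell}\|\le8w_j^{-1/2},\qquad\sum_t\|S_{t,\ell}\|^2\le16\sum_t\|m_t^j\|^2\le112k/w_j.\tag{13}$$

The vector $kg_t$ is a convex combination of the vectors $S_{t+\nu-1,k}$, $0\le\nu<k$, with weights independent of $t$. This proves both bounds on $g_t$.

Next,

$$B_{t+\ell}(x_t)=\Phi(x_t)-\Phi(x_{t+\ell})+\langle v_{t+\ell},x_{t+\ell}-x_t\rangle.\tag{14}$$

For $t\le t'<t+k$, summation by parts gives
$$\sum_{\ell=0}^{k-1}\langle v_{t'+\ell},x_{t'+\ell}-x_t\rangle=\langle S_{t'-1,k},x_{t'}-x_t\rangle+\sum_{\ell=1}^{k-1}\langle S_{t'+\ell-1,k-\ell},\delta_{t'+\ell}\rangle\le192kw_j^{-1/2}.$$
Hence $G_t\le2+192w_j^{-1/2}$.

For the last bound, put $N=|I_j|$. It suffices to prove that $\sum_{t=1}^NB_{t+\ell}(x_t)\le Ck/w_j$ for each $1\le\ell\le2k-2$.

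The function values in (14) telescope and contribute at most $2\ell$. By (9),
$$x_{t+\ell}-x_t=\sum_iw_iZ_t^i+\sum_{\nu=1}^\ell e_{t+\nu},\qquad Z_t^i=\sum_{\nu=1}^\ell m_{t+\nu}^i.$$
The terms involving $e$ contribute at most $5\ell$, by (8), (9) and the Cauchy–Schwarz inequality.

Fix $i$ and omit it as a superscript. Substitute $v_{t+\ell}=m_{t+\ell-1}-m_{t+\ell}-m_{t+\ell-1}/k_i$ and sum by parts:

$$\sum_{t=1}^N\langle v_{t+\ell},Z_t\rangle\le\frac\ell{k_i}\sum_t\|m_t\|^2+\langle m_\ell,Z_0\rangle-\langle m_{N+\ell},Z_N\rangle+\sum_{t=1}^N\langle m_{t+\ell-1},m_{t+\ell}-m_t\rangle.\tag{15}$$

Each term of the last sum is at most
$$\tfrac12\|m_{t+\ell}\|^2-\tfrac12\|m_t\|^2+\tfrac12\|m_{t+\ell-1}-m_t\|^2.$$
Multiply (15) by $w_i$ and sum over $i$. By (8), the first three terms and the telescoping squares contribute at most $7\ell+4\ell+4\ell+2\ell$. For the remaining term we have
$$\sum_t\|m_{t+\ell-1}^i-m_t^i\|^2\le\frac{224k}{w_j}+\frac{4k}{k_i}\sum_t\|m_t^i\|^2.$$
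For $i\le j$ this is immediate from $k/k_i\ge1$. For $i>j$ it follows from (12), (13) and $\ell/k_i\le2k/k_i\le1$. Its weighted sum over $i$ is at most $224k/w_j+28k$, by (8). □

We say that a function $B$ is *$(b,d)$-bounded at $x$*, where $b\ge0$ and $d>0$, if
$$B(u)\ge-b\big(1+\|u-x\|^2/d^2\big)\qquad\text{for all }u\in\mathcal K.$$
Increasing $d$ by a factor $\theta$ can always be paid for by multiplying $b$ by $\theta^2$. For a nearly tight model, the next lemma makes the leading cost linear in $\theta$. Its proof uses the perturbed minimization argument of Brøndsted and Rockafellar [3].

**Lemma 3.4.** *Let Assumption 3.1 hold. Let $x\in\operatorname{dom}\Phi$, $0<d\le d'$ and $\|x-x_0\|+d<MT$. Suppose that $B(u)=\Phi(u)-\langle g,u\rangle+\mathrm{const}$ is $(a,d)$-bounded at $x$, and put $A=B(x)+2a$. Then $A\ge a$, and $B$ is $(b',d')$-bounded at $x$ with*

$$b'=8A\,\frac{d'}d+\chi\Big(\|g\|+\frac{4A}d\Big)d'^2.\tag{16}$$

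*Proof.* Since $B(x)\ge-a$, we have $A\ge a$. Let $\bar u$ minimize $B(u)+2A\|u-x\|^2/d^2$ over $\mathcal K$, choosing $\bar u=x$ if $A=0$. Comparison with $u=x$ gives
$$(2A-a)\|\bar u-x\|^2/d^2\le A-a.$$
So $\|\bar u-x\|\le d$ and $B(\bar u)\ge-2A$.

The point $\bar u$ is interior to $\mathbb B(x_0,MT)$. Hence $g+\xi\in\partial\Phi(\bar u)$, where $\xi=-4A(\bar u-x)/d^2$ has norm at most $4A/d$. Applying (7) at $\bar u$, we get
$$B(u)\ge-2A-\frac{4A}d\|u-\bar u\|-\frac12\chi\Big(\|g\|+\frac{4A}d\Big)\|u-\bar u\|^2.$$
With $P=1+\|u-x\|^2/d'^2$, we have $\|u-\bar u\|\le\frac32d'P$ and $\|u-\bar u\|^2\le2d'^2P$. This proves (16). □

These lemmas show that a failed call certifies approximate stationarity. We state the result in the original units.

**Theorem 3.5.** *There are constants $c>0$, $M\ge37$ and $\Gamma\ge1$, depending only on $\alpha$, with the following property. If Assumption 3.1 holds and the call fails, then*

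$$\Phi(u)\ge\Phi(x_0)-\Gamma E\big(1+\|u-x_0\|^2/\rho^2\big)\qquad\text{for all }u\in\mathcal K.\tag{17}$$

*Proof.* Normalize as before. Let $r\ge1$ be an integer to be chosen, and set
$$M=37+2^r,\qquad d_j=2^rT\lambda_j^{1-2\gamma}.$$
Since $2-4\gamma-\alpha=1-\alpha/2$, Young's inequality gives
$$(Ts)^\alpha\lambda_j^{2-4\gamma}=(k_js)^\alpha\lambda_j^{1-\alpha/2}\le k_j^2s^2+\lambda_j.$$
Also $\lambda_j^{2-4\gamma}\le\lambda_j$. Therefore

$$\chi(s)d_j^2\le2c4^r(\lambda_j+k_j^2s^2).\tag{18}$$

Select an increasing list of scales from $0$ to $J$ whose first gap is at most $r$ and whose other gaps equal $r$. Put $B_t^0=B_t$. For consecutive selected scales $j<j'$, define
$$B_t^{j'}=\frac1{k_{j'}}\sum_{\ell=0}^{k_{j'}-1}B_{t+\ell}^j,\qquad t\in I_{j'}.$$
Because $k_{j'}\ge2k_j$, all indices $t+\ell$ lie in $I_j$. By induction, $B_t^{j}=\sum_\ell\pi_\ell B_{t+\ell}$ for a distribution $\pi$ of the kind in Lemma 3.3. Thus

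$$B_t^j(u)=\Phi(u)-\Phi(x_t)-\langle g_t,u-x_t\rangle+G_t,\tag{19}$$

where $g_t$ and $G_t$ satisfy (11) at scale $j$.

We construct numbers $b_t^j$ such that $B_t^j$ is $(b_t^j,d_j)$-bounded at $x_t$, and we bound
$$\beta_j=\frac{\lambda_j^\gamma}{k_j}\sum_{t\in I_j}b_t^j.$$
At scale $0$, (7) allows $b_t^0=\frac12\chi(\|v_t\|)d_0^2$. By (8) and (18), $\beta_0\le18c4^r$.

Now pass from $j$ to $j'$. Abbreviate $k'=k_{j'}$, $\lambda'=\lambda_{j'}$ and $\theta=k'/k_j\le2^r$. Then
$$d_{j'}/d_j=\theta^{1-2\gamma},\qquad k'/d_j\le\lambda'^{\,2\gamma}\le1.$$
For $\ell<k'$ we have $\|x_{t+\ell}-x_t\|\le12d_j$. It follows that $B_t^{j'}$ is $(a_t,d_j)$-bounded at $x_t$, with
$$a_t=\frac{289}{k'}\sum_{\ell<k'}b_{t+\ell}^j.$$
Both $\max_ta_t$ and $k'^{-1}\sum_ta_t$ are at most $289\beta_j\theta^{\gamma-1}\lambda'^{-\gamma}$.

Let $g_t,G_t$ now refer to scale $j'$, and put $A_t=G_t+2a_t\ge0$. By (11),
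$$\max_tA_t\le\Lambda\lambda'^{-\gamma},\qquad\sum_tA_t\le\Lambda k'\lambda'^{-\gamma},\qquad\Lambda=C(1+\beta_j\theta^{\gamma-1}).$$
Lemma 3.4 applies, since $\|x_t-x_0\|+d_j\le(36+2^r)T$. Together with (18), it allows
$$b_t^{j'}=8\theta^{1-2\gamma}A_t+2c4^r\big(\lambda'+2\|k'g_t\|^2+32\lambda'^{\,4\gamma}A_t^2\big).$$
Sum over $t$, using (11), $\sum_t\lambda'\le3k'$ and $\lambda'^{\,4\gamma}A_t\le\Lambda$. We obtain

$$\beta_{j'}\le C_1\big(\theta+\theta^{-\gamma}\beta_j+c4^r(1+\beta_j)^2\big),\tag{20}$$

where $C_1\ge1$ depends only on $\alpha$.

Choose $r$ so that $C_12^{-r\gamma}\le1/2$, and set $K=4C_12^r$. Then choose $c\le1/1728$ so that $C_1c4^r(1+K)^2\le1$. These choices give $\beta_0\le1$. By (20), the first step gives $\beta_{j'}\le C_12^r+C_1+1\le K$. Every later step has $\theta=2^r$ and gives $\beta_{j'}\le K/4+K/2+1\le K$.

So $\beta_J\le K$. Since $|I_J|>T$, some $t\in I_J$ has $b_t^J\le K$. At this $t$, (11) gives $G_t\le C$ and $\|g_t\|\le C/T$. Using (19) and $d_J\ge T$, we find
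$$\Phi(u)\ge\Phi(x_t)-C-\frac CT\|u-x_t\|-K\Big(1+\frac{\|u-x_t\|^2}{T^2}\Big),\qquad u\in\mathcal K.$$
Finally, $\Phi(x_t)\ge\Phi(x_0)-1$ and $\|x_t-x_0\|\le36T$, which gives (17). □

We turn to Alg. 2. The constants $c,M,\Gamma$ are now fixed, and $C$ may depend on them. Fix $R\in(0,\infty]$, and let $\bar\mu$ be the expression in braces in (6). Then

$$\epsilon/R\le\bar\mu,\qquad\mu_R(s)\le\bar\mu\max\{1,(s/\epsilon)^\alpha\}\quad\text{for all }s\ge0.\tag{21}$$

Set $c_1=\min\{c/4,\ 1/(2M+2)\}$.

**Lemma 3.6.** *A round of Alg. 2 uses at most $CT$ iterations. Any point that it outputs is $\epsilon$-stationary and has value at most $F(z)$. If $T=1$ or $\bar\mu T^2\le c_1\eta$, the round does not reject.*

*Proof.* Stage $i$ makes at most $16\Gamma+2$ calls of length at most $3T_i$, which gives the cost.

Write $Q_i=\Phi_i-F\ge0$. The vector tested in step 3 belongs to $\partial F(x_1)$. Successful calls lower $\Phi_i$, and $\Phi_{i+1}(z_i)=\Phi_i(z_i)$. So every value of $x$ in stage $i$ satisfies $\Phi_i(x)\le F(z)$. Lemma 3.2 then gives $F(x_1)\le\Phi_J(x_1)\le F(z)$.

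A success in stage $0$ is an acceptance, so $z_0=z$ whenever the round continues. If $T=1$ and the call fails, Lemma 3.2 gives $\|v_1\|\le7\sigma_0\le\epsilon$. Thus such a round does not reject.

Now let $\bar\mu T^2\le c_1\eta$, and put $\mathcal K=\mathbb B(z,(M+1)\rho_0)$. By (21), $\rho_0\le T^2\epsilon/\eta\le c_1R$. Hence $\mathcal K$ has diameter at most $R$. We show by induction on $i$ that every call in stage $i$ satisfies Assumption 3.1 with this $\mathcal K$.

Let $i\ge1$, and let $x$ be a point of stage $i$ that has not caused acceptance. Then
$$F(z)-E_0+2\Gamma E_0\|x-z\|^2/\rho_0^2\le\Phi_i(x)\le F(z).$$
So $\|x-z\|\le\rho_0$ and $\mathbb B(x,M\rho_i)\subset\mathcal K$. Theorem 3.5, applied to the failed call of stage $i-1$, gives

$$\Phi_i(x)\ge\Phi_i(z_{i-1})-\Gamma E_{i-1}+\Gamma E_{i-1}\|x-z_{i-1}\|^2/\rho_{i-1}^2.\tag{22}$$

As $\Phi_i(x)\le\Phi_i(z_{i-1})$, it follows that $\|x-z_{i-1}\|\le\rho_{i-1}$. Since $E_{i-1}=16E_i$, inequality (22) also rules out a rejection in this stage.

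We have $\rho_j=8^{-j}\rho_0$. Therefore every $x'\in\mathbb B(x,M\rho_i)$ satisfies $\|x'-z_j\|\le(M+2)\rho_j$ for $j<i$, and

$$\|\nabla Q_i(x')\|\le4\Gamma(M+2)\sum_{j<i}\sigma_j\le\epsilon/2.\tag{23}$$

For $i=0$, the inclusion $\mathbb B(x,M\rho_0)\subset\mathcal K$ and (23) are trivial.

Let $v\in\partial\Phi_i(x')$. Then $v-\nabla Q_i(x')\in\partial F(x')$ has norm at most $\|v\|+\epsilon/2$. Since $Q_i$ is convex, (21) shows that the subgradient inequality for $\Phi_i$ at $x'$ holds on $\mathcal K$ with modulus at most
$$4\bar\mu\big(1+(\|v\|/\epsilon)^\alpha\big)\le\frac{c\eta}{T_i^2}\big(1+(\|v\|/\sigma_i)^\alpha\big).$$
This is (7), and the induction is complete.

In step 3 we have $T_J=1$. Lemma 3.2 gives $\|v_1\|\le7\sigma_J\le\epsilon/2$ and $\|x_1-z_J\|\le12\rho_J$. By (23), the test is passed. □

**Theorem 3.7.** *Let Assumption 2.1 hold, and let $\alpha\in[1,2)$ and $\epsilon>0$. Started at $z^{\rm in}\in\operatorname{dom}F$, Alg. 2 outputs an $\epsilon$-stationary point $z^{\rm out}$ with $F(z^{\rm out})\le F(z^{\rm in})$. The total number of iterations of Alg. 1 is at most*

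$$C\Big(1+\frac{\sqrt{L\Delta}}\epsilon+\frac{\sqrt{L\mu^*(\epsilon)}\,\Delta}{\epsilon^2}\Big),\tag{24}$$

*where $\Delta$ is any upper bound on $F(z^{\rm in})-F(z^{\rm out})$ and $C$ depends only on $\alpha$.*

*Proof.* An accepted round of length $T$ lowers $F$ by more than $T^2\sigma_0^2/\eta$. As $F$ is bounded below, there are finitely many acceptances.

The length starts at $1$ and never falls below $1$. Each rejection at length $T$ can therefore be matched with a distinct earlier acceptance at length $T/2$. So the method stops. The final round has length $1$, or twice the length of some accepted round. By Lemma 3.6, the total cost is at most $C(1+5\sum_{\rm acc}T)$, where the sum runs over accepted rounds. Moreover,
$$\sum_{\rm acc}T^2\le U:=\eta\Delta/\sigma_0^2\le CL\Delta/\epsilon^2.$$

Let $T^*$ be the largest power of two with $\bar\mu(T^*)^2\le c_1\eta$. Take $T^*=1$ if there is none, and $T^*=\infty$ if $\bar\mu=0$. In every case, $1/T^*\le C\sqrt{\bar\mu/L}$.

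By Lemma 3.6, rejections occur only at lengths at least $2T^*$. Hence each length below $T^*$ is used at most once, and the accepted rounds of these lengths have total length at most $2\sqrt U$. The other accepted rounds have total length at most $U/T^*$.

This proves (24) with $\bar\mu$ in place of $\mu^*(\epsilon)$. The algorithm does not depend on $R$, so we may take the infimum over $R$. □

**Corollary 3.9.** *In the setting of Proposition 2.3(a), Alg. 2 with $\alpha=1$ needs*
$$O\Big(1+\frac{\sqrt{L\Delta}}\epsilon+\frac{\sqrt{L\mu_0}\,\Delta}{\epsilon^2}+\frac{\sqrt{L\kappa}\,\Delta}{\epsilon^{3/2}}\Big)$$
*iterations. In the setting of Proposition 2.3(b), the same bound holds with $\mu_0=0$.*

*Proof.* Substitute the bounds of Proposition 2.3 into (24). □

## 4. Linear convergence.

We now restart Alg. 2 with decreasing tolerances. Let $z^0$ be $\epsilon_0$-stationary; one proximal gradient step provides such a point and a value of $\epsilon_0$. Put $\epsilon_i=2^{-i}\epsilon_0$. Let $z^i$ be the output from $z^{i-1}$ with tolerance $\epsilon_i$, and let $N_i$ be the cost of that run. Write $\Omega^*=\{x:0\in\partial F(x)\}$, which is a closed set.

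**Assumption 4.1.** (a) There are $\tau,\bar\epsilon>0$ such that $\operatorname{dist}(x,\Omega^*)\le\tau\|v\|$ whenever $v\in\partial F(x)$, $\|v\|\le\bar\epsilon$ and $F(x)\le F(z^0)$.

(b) The set $\Omega^*$ is nonempty, and $F$ takes finitely many values on it.

Part (a) follows from the Luo–Tseng error bound [13] used in [20], because the proximal gradient residual with step $1/\eta$ is at most $\|v\|/\eta$. When $\Omega^*$ is bounded, part (b) follows from the separation condition in [20].

**Theorem 4.2.** *Let Assumption 2.1 hold.*

*(i) Suppose Assumption 4.1 holds and $\mu^*(\epsilon)\to0$ as $\epsilon\to0$. Then $F(z^i)$ decreases to a stationary value $F^\infty$. For all large $i$,*
$$F(z^i)-F^\infty\le\tfrac32\tau\epsilon_i^2,\qquad N_i\le C(1+\sqrt{L\tau}).$$

*(ii) Suppose $\mu^*(\epsilon)\le\kappa\epsilon^a$ for $\epsilon\le\epsilon_0$, where $0<a\le1$. Suppose also that $F(x)-\inf F\le\|v\|^2/(2\zeta)$ whenever $v\in\partial F(x)$ and $F(x)\le F(z^0)$, where $\zeta>0$. Then*
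$$\sum_{i=1}^kN_i\le C\Big(k\big(1+\sqrt{L/\zeta}\big)+\frac{\sqrt{L\kappa\epsilon_0^a}}{a\zeta}\Big).$$

*(iii) If the second condition in (ii) is replaced by $F(x)-\inf F\le D\|v\|$, then $F(z^k)-\inf F\le D\epsilon_k$ and*
$$\sum_{i=1}^kN_i\le C\Big(k+\sqrt{LD/\epsilon_k}+\sqrt{L\kappa}\,D\,\epsilon_k^{a/2-1}\Big).$$

*Proof.* We apply (24) with $\Delta_i=F(z^{i-1})-F(z^i)$.

(i) For large $i$, let $\bar z^i$ be a point of $\Omega^*$ nearest to $z^i$, so that $\|z^i-\bar z^i\|\le\tau\epsilon_i$. Once $\mu^*(\epsilon_i)<1/\tau$, there is $R\ge\tau\epsilon_i$ with $\mu_R(\epsilon_i)\le1/\tau$. Applying (5) at $z^i$ and at $\bar z^i$ gives
$$|F(z^i)-F(\bar z^i)|\le\tfrac32\tau\epsilon_i^2.$$
The values $F(z^i)$ decrease to a limit $F^\infty$. By Assumption 4.1(b), $F(\bar z^i)=F^\infty$ for large $i$. Hence $\Delta_i\le6\tau\epsilon_i^2$ for large $i$, and (24) gives the bound on $N_i$.

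(ii) Here $\Delta_i\le2\epsilon_i^2/\zeta$. So $N_i\le C(1+\sqrt{L/\zeta}+\sqrt{L\kappa\epsilon_i^a}/\zeta)$, and the last terms form a geometric series.

(iii) Here $\Delta_i\le2D\epsilon_i$. So $N_i\le C(1+\sqrt{LD/\epsilon_i}+\sqrt{L\kappa}D\epsilon_i^{a/2-1})$, and we sum again. □

The hypothesis on $\mu^*$ in (i) holds whenever $\mu_R(s)\to0$ as $s\to0$ for some $R$. The modulus of $f$ itself then has no effect on the eventual rate, which has the order known for strongly convex problems. Some hypothesis of this kind is needed in (ii): under the Polyak–Łojasiewicz inequality alone, the deterministic complexity is of order $(L/\zeta)\log(1/\epsilon)$ [18].

## 5. Lower complexity bound.

In this section $\mathcal X=\mathbb R^n$ and $p=0$. A deterministic first-order method chooses each query from the earlier function values and gradients. Its cost is the number of queries up to the first $\epsilon$-stationary one.

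We use a chain function and a resisting oracle, as in [5]. The additional requirement here is that the function have modulus zero at every point of small slope.

Define
$$W(t)=\begin{cases}\frac14-\frac12t|t|,&t\le\frac12,\\[2pt]\frac12(1-t)^2,&t\ge\frac12.\end{cases}$$
Then $W\ge0$, $W'(0)=0$, and $W'$ is $1$-Lipschitz.

Let $N,k\ge1$ be integers. For $x=(x_0,\dots,x_{Nk})$, put $y_\ell=x_\ell$ if $k$ divides $\ell$, and $y_\ell=\sqrt k\,x_\ell$ otherwise. Define

$$H(x)=\frac12(y_0-1)^2+\frac k2\sum_{\ell=1}^{Nk}(y_\ell-y_{\ell-1})^2+2\sum_{i=0}^NW(y_{ik}).\tag{25}$$

The gradient of $H$ is $7k^2$-Lipschitz, $H+\|\cdot\|^2$ is convex, and $H(0)-\inf H\le2N$. If $x_\ell=0$ for all $\ell\ge t$, then $\partial_\ell H(x)=0$ for all $\ell>t$.

**Lemma 5.1.** *If $\|\nabla H(x)\|\le1/6$, then $x_{Nk}\ge3/4$, and $H(u)\ge H(x)+\langle\nabla H(x),u-x\rangle$ for all $u$.*

*Proof.* Write $z_i=y_{ik}$ for $0\le i\le N$, and put $z_{-1}=1$ and $z_{N+1}=z_N$. The direction that changes $y_\ell$ by $\max\{0,1-|\ell-ik|/k\}$ has norm at most $\sqrt2$ in the variables $x$. The derivative of $H$ in this direction is
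$$g_i=2z_i-z_{i-1}-z_{i+1}+2W'(z_i).$$
Hence $|g_i|<1/4$ for all $i$.

Suppose that $z_j=\min_iz_i<3/4$. Then $g_j\le2W'(z_j)$, so $W'(z_j)>-1/8$, which forces $|z_j|<1/8$. Let $i$ be the first index with $z_i\le1/2$. Then
$$g_i=2z_i-2|z_i|-z_{i-1}-z_{i+1}<-\tfrac12+\tfrac18,$$
a contradiction. Thus $z_i\ge3/4$ for every $i$.

The quadratic part of $H$ is convex. It remains to check that, for $b\le1/4$, the tangent $b(1-t)-b^2/2$ to $W$ at $1-b$ lies below $W$.

- For $t\ge1/2$, this follows from convexity.
- For $0\le t\le1/2$, the tangent is at most $(1-t)/4\le W(t)$.
- For $t<0$, $W$ exceeds the tangent by $\frac14-b+\frac12(t+b)^2\ge0$. □

**Theorem 5.2.** *There is an absolute constant $c_2>0$ with the following property. Let $L,\Delta,\epsilon>0$, and let $\omega:[0,\infty)\to[0,L]$ be nondecreasing. For every deterministic first-order method there is a function $F=f$, in sufficiently high dimension, that satisfies Assumption 2.1, inequality (3) and $f(0)-\inf f\le\Delta$, and on which the cost is at least*
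$$c_2\big(\sqrt{L\Delta}/\epsilon+\sqrt{L\omega(\epsilon)}\,\Delta/\epsilon^2\big).$$

*Proof.* By [5, Theorem 1], every deterministic method has cost at least $\sqrt{L\Delta}/(4\epsilon)$ on some convex function with an $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. Convex functions satisfy (3). This proves the theorem when $\omega(\epsilon)\Delta<576\epsilon^2$. Otherwise it suffices to prove the second term.

Set
$$k=\big\lfloor\sqrt{L/\omega(\epsilon)}\big\rfloor,\qquad N=\Big\lfloor\frac{\omega(\epsilon)\Delta}{576\epsilon^2}\Big\rfloor,\qquad\lambda=\frac{48\epsilon}{\omega(\epsilon)},\qquad f_0(x)=\frac{\omega(\epsilon)\lambda^2}8H(x/\lambda).$$
Then $\nabla f_0$ is $L$-Lipschitz, $f_0(0)-\inf f_0\le\Delta$, and $\nabla f_0(x)=6\epsilon\nabla H(x/\lambda)$.

By Lemma 5.1, the subgradient inequality for $f_0$ has modulus zero at slopes at most $\epsilon$. At larger slopes it has modulus at most $\omega(\epsilon)/4$. So $f_0$ satisfies (3). All these properties pass to $f(x)=f_0(V^{\mathsf T}x)$ whenever $V$ has orthonormal columns $u_0,\dots,u_{Nk}$.

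Work in dimension $2Nk+2$, and denote the queries by $x^{(0)},x^{(1)},\dots$. After query $x^{(t)}$, choose $u_t$ orthogonal to $u_0,\dots,u_{t-1}$ and to $x^{(0)},\dots,x^{(t)}$. Then the coordinates of $V^{\mathsf T}x^{(t)}$ vanish from index $t$ onward. The value and gradient at $x^{(t)}$ therefore depend only on $u_0,\dots,u_t$, so the answers are consistent with the final $V$.

The first $Nk+1$ queries are orthogonal to $u_{Nk}$. By Lemma 5.1, none is $\epsilon$-stationary. Finally, $Nk\ge\sqrt{L\omega(\epsilon)}\,\Delta/(2304\epsilon^2)$. □

**Corollary 5.3.** *Let $\omega:[0,\infty)\to[0,L]$ be nondecreasing, with $\omega(s)/s^\alpha$ nonincreasing for some $\alpha\in[1,2)$. Let $\epsilon^2\le L\Delta$. Then the dimension-free deterministic complexity of the class (3) is (4), with constants depending only on $\alpha$. In particular, for $\omega(s)=\min\{L,\kappa s^a\}$ with $\kappa>0$ and $0<a<2$, it is*
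$$\Theta\big(\sqrt{L\kappa}\,\Delta\,\epsilon^{-(2-a/2)}\big)\qquad\text{as }\epsilon\to0.$$

*Proof.* Taking $R=\infty$ in (6) gives $\mu^*(\epsilon)\le\omega(\epsilon)$. Combine Theorems 3.7 and 5.2. For the power law, take $\alpha=\max\{1,a\}$. □

## 6. Conclusion.

We have determined the deterministic first-order complexity of problem (1) when the nonconvexity modulus is bounded by a nondecreasing function $\omega$ of the slope with $\omega(s)/s^\alpha$ nonincreasing for some $\alpha<2$. In that class only the modulus at the target slope matters, and one method attains the optimal bound without knowing $\omega$ and without logarithmic factors. This gives a quantitative form to the observation of Zhang and Zhang that strong extrapolation can remain useful on nonconvex problems.

The results have three limitations. The constants are large and deteriorate as $\alpha\to2$, and we make no claim about practical performance. The lower bound covers deterministic methods only. Finally, for $\omega(s)=\min\{L,\kappa s^2\}$, Theorem 3.7 gives $O(\epsilon^{-1-\delta})$ for each $\delta>0$, and we do not know whether the convex rate $O(\epsilon^{-1})$ is attained.
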